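# Necessary and Sufficient Growth Conditions for General Problems of Bolza

Claude

*Autonomous unpublished manuscript*

Problems of Bolza are studied in which the Lagrangian is extended-real-valued, measurable in time, lower semicontinuous in the state and velocity, and convex in the velocity. Both growth hypotheses in Rockafellar's existence theorem of 1975 are replaced by sharp ones. Given at least linear growth in the velocity for bounded states, superlinear growth is allowed to fail on a closed set of times and states. The closed sets for which this is always harmless are determined; they include all purely unrectifiable ones. Under this local hypothesis, a joint condition on the Hamiltonian and the endpoint cost is shown to be necessary and sufficient for the level sets of the cost functional to be compact in the uniform norm. It yields solutions even when neither endpoint is constrained to a bounded set.

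The joint condition is expressed through subsolutions of the Hamilton–Jacobi equation. The problem is first converted into a parametric one with a lower semicontinuous integrand. That integrand is then lowered to a finite, continuous one with controlled loss, and the subsolutions are obtained by smoothing the resulting action.

## 1. Introduction

Let $\mathcal A$ be the Banach space of absolutely continuous arcs $x:[0,1]\to R^n$, and $\mathcal C$ the space of continuous arcs with the maximum norm $\|x\|$. Our subject is the minimization over $\mathcal A$ of

$$\Phi(x)=\int_0^1L(t,x(t),\dot x(t))\,dt+l(x(0),x(1)),$$

where $L$ and $l$ take values in $R\cup\{+\infty\}$. The Hamiltonian is

$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}.$$

Rockafellar [1] showed that control problems satisfying an inf-boundedness condition reduce to this form. Extending work of Cesari [2] and Olech [3], he proved that the level sets $\{\Phi\le\alpha\}$ are weakly compact in $\mathcal A$, hence compact in $\mathcal C$, under two growth hypotheses [1, Existence Theorem 2]. The *basic growth condition* asks that, for each $p$ and $r$, some summable function of $t$ majorize $H(t,x,p)$ for $|x|\le r$. The *stronger growth condition* asks for

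$$H(t,x,p)\le\theta(t,p)+|x|(\sigma(t)+\rho(t)|p|),\qquad l(a,b)\ge l_0(a)-\eta|b|,\tag{1}$$

with $\theta,\sigma,\rho$ summable in $t$, with $\sigma,\rho,\eta\ge0$, and with $l_0$ superlinear and bounded below.

He remarked that no one growth condition seemed to contain all the rest, and that (1) misses problems of Lagrange with both endpoints unbounded. He suggested looking for conditions on $H$ and $l$ jointly, and gave one based on affine minorants [1, Existence Theorem 3]. Ioffe [4] later obtained a further sufficient condition; see also the survey [5]. In another direction, Tonelli, McShane and Cesari allowed superlinear growth to fail on a "slender" set, for data with semicontinuity properties in $(t,x)$ jointly [6, Chapter 12].

The purpose of this paper is to find the exact form of both hypotheses. In Section 3 the basic growth condition is weakened to a *local growth condition*, which tolerates a "negligible" closed exceptional set. No other closed set can be tolerated for all Lagrangians of the class considered. Assuming the local growth condition, Existence Theorem 2 of Section 5 gives a necessary and sufficient condition for the level sets to be compact in $\mathcal C$. Hence every hypothesis that yields compact level sets in the setting of [1] implies this one. Existence Theorem 1 gives a simpler global condition, which is always sufficient. It is also necessary if, for instance, $l$ and $L(t,x,0)$ are bounded above on bounded sets. The necessity assertions concern compactness, or solvability under small perturbations; an individual problem may have a solution without either.

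Throughout, as in [1], $L$ is measurable for the product of the Lebesgue sets in $t$ and the Borel sets in $(x,v)$, lower semicontinuous in $(x,v)$, and convex in $v$. The function $l$ is lower semicontinuous.

Several ingredients are borrowed. The passage to parametric curves is classical [6]. Bounding arcs by a subsolution is the familiar verification argument; compare the containment functions of [7, 8]. Vinter [9] represented optimal values by smooth subsolutions for problems with compact constraints. Our converse argument is modeled on the construction of time functions for cone fields by Fathi and Siconolfi [10], and on the theorem of Bernard and Suhr [11] that hyperbolic cone fields are those admitting steep Lyapunov functions. The smoothing step is the usual one of weak KAM theory [12]. The new difficulties are measurable time dependence, unbounded states and velocities, costs unbounded below, and the exceptional set.

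## 2. Equivalence with a Parametric Problem

Put $Z=[0,1]\times R^n$ and $Z_r=\{(t,x)\in Z:|x|\le r\}$. Points of $Z$ are written $z=(t,x)$, and vectors of $R^{1+n}$ are written $w=(\tau,v)$. The length of a set means its one-dimensional Hausdorff measure.

A closed set $E\subset Z$ will be called *negligible* if

(N1) no section $\{x:(t,x)\in E\}$ contains a nonconstant rectifiable curve;

(N2) $E$ meets the graph of every continuous function $[0,1]\to R^n$ of bounded variation in a set of length zero.

Every closed purely unrectifiable set is negligible. This includes products of $n+1$ compact null sets, which can have Hausdorff dimension $n+1$.

We say that $H$ satisfies the *local growth condition* if

(i) for each $r$ there are $\varepsilon>0$ and a summable $\theta$ with $L(t,x,v)\ge\varepsilon|v|-\theta(t)$ on $Z_r$; equivalently, $H(t,x,p)\le\theta(t)$ there for $|p|\le\varepsilon$;

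(ii) there is a negligible set $E$ such that, for each $p$ and each compact subset of $Z\setminus E$, some summable function of $t$ majorizes $H(t,x,p)$ on that subset.

Since $H$ is convex in $p$, the basic growth condition is the case $E=\varnothing$. The local condition is considerably weaker. For $n=1$, let $D$ consist of the numbers $\sum_{i\ge1}d_i4^{-i}$ with $d_i\in\{0,1\}$, and let $E=\{(u+2u',u):u,u'\in D\}$. This is a linear image of $D\times D$, so it is negligible, and it projects onto the whole time interval. Thus $L=|v|+\operatorname{dist}(z,E)|v|^2$ is admitted, although $\sup_{|x|\le1}H(t,x,2)=+\infty$ for every $t$.

The local growth condition is assumed from now on, except in the Exceptional Set Theorem.

**Proposition 1.** *There exist a summable $\mu\ge0$, a null set $N\subset[0,1]$, and finite continuous functions $F_0\le F_1\le\cdots$ on $Z\times R^{1+n}$, sublinear in $w$, whose limit $F$ has the following properties.*

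(a) *$F_k(z,w)<F(z,w)$ for all $k$ and all $w\ne0$.*

(b) *There are continuous functions $c>0$, nonincreasing, and $C\ge0$, nondecreasing, such that*

$$F_0(z,w)=c(|x|)|w|-C(|x|)\tau,\qquad F(z,w)\ge2c(r)|w|-C(r)\tau\quad\text{on }Z_r.$$

(c) *$F(z,w)=+\infty$ if $\tau<0$, and also if $\tau=0$, $v\neq0$ and $z\notin E$.*

(d) *For $t\notin N$ one has $F(z,(1,v))\le L(t,x,v)+\mu(t)$, with equality if $z\notin E$.*

*Proof.* Let $U=I\times B$ run through a countable base for $Z\setminus E$, consisting of products of relatively open intervals and open balls with closure disjoint from $E$. For rational $p$ and positive integers $m$, set

$$\theta_{U,p,m}(t)=\max\Big\{-m,\ \sup_{x\in B}H(t,x,p)\Big\}\qquad(t\in I),$$

with the value $0$ off $I$. This function is measurable by the measurable projection theorem, and summable by (ii).

Under the basic growth condition the Hamiltonian is upper semicontinuous in $(x,p)$ [1, Proposition 4]. Applying this to $L$ plus the indicator of $\overline U$, we see that $H(t,\cdot,p)$ is upper semicontinuous off $E$. There, too, $H(t,x,\cdot)$ is either finite and continuous or identically $-\infty$, and its conjugate is $L(t,x,\cdot)$. Hence

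$$L(t,x,v)=\sup\{p\cdot v-\theta_{U,p,m}(t):z\in U,\ p,\ m\}\qquad(z\notin E).\tag{2}$$

List the functions $\theta_{U,p,m}$, together with the functions in (i) for $r=1,2,\dots$, as $\theta_1,\theta_2,\dots$. As in the Vitali–Carathéodory theorem, write $\theta_i=\sum_{j\ge0}g_{ij}$ almost everywhere, with $g_{ij}$ continuous and $\sum_{j\ge1}\int|g_{ij}|\le2^{-i}$. Put $\mu=\sum_i\sum_{j\ge1}|g_{ij}|$. Outside one null set $N$, each $\mu-\theta_i$ equals $-g_{i0}$ plus a series of nonnegative continuous functions. It is therefore the limit there of a nondecreasing sequence of continuous functions $h_{ik}$, and in particular it is bounded below. By (i) we can choose $c$ and $C$, continuous and monotone as stated, so that

$$L(t,x,v)+\mu(t)\ge2c(|x|)\,|(1,v)|-C(|x|)\qquad(t\notin N).$$

Consider the following countably many pairs $(U,f)$:

$$f=2c(|x|)|w|-(C(|x|)+m)\tau\quad\text{with }U=Z,\ m=0,1,\dots;$$

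$$f=p\cdot v+h_{ik}(t)\tau\quad\text{with }U\text{ and }p\text{ such that }\theta_i=\theta_{U,p,m}.$$

Let $F(z,w)$ be the supremum of $f(z,w)$ over the pairs with $z\in U$. Then (b) and (c) hold, and (d) follows from (2).

For each pair choose a sequence of continuous functions $\chi$, supported in $U$, with $0\le\chi<1$ and $\chi\to1$ pointwise on $U$. The functions $\chi f+(1-\chi)F_0$ are continuous, sublinear in $w$, and less than $F$ for $w\ne0$. Their supremum is $F$. Enumerate them, and let $F_k$ be the maximum of $F_0$ and the first $k$. ∎

A *path* is a Lipschitz map $\gamma(s)=(t(s),y(s))$ from a compact interval into $Z$; time need not increase along it. An *integrand* is a function $G$ with $F_0\le G\le F$ that is the limit of a nondecreasing sequence of finite continuous functions sublinear in $w$. The *cost*

$$G[\gamma]=\int G(\gamma(s),\gamma'(s))\,ds$$

is unchanged when $\gamma$ is reparametrized at constant speed. We write $\operatorname{len}\gamma=\int|\gamma'|\,ds$.

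**Proposition 2.** *If $F[\gamma]<+\infty$, then $t(s)$ is nondecreasing and $y(s)=x(t(s))$ for an absolutely continuous $x$ on the range $[t_0,t_1]$ of $t$. For every path of this form, and in particular for the graph of any absolutely continuous arc parametrized at constant speed,*

$$F[\gamma]=\int_{t_0}^{t_1}\{L(t,x(t),\dot x(t))+\mu(t)\}\,dt.\tag{3}$$

*Proof.* By (c), $t'\ge0$ almost everywhere, and $\gamma'=0$ almost everywhere on $\{t'=0\}\setminus\gamma^{-1}(E)$.

Suppose $t$ is constant on an interval $J$. Then $\gamma$ is locally constant on $J\setminus\gamma^{-1}(E)$. As $E$ is closed, either $\gamma$ is constant on $J$ or $\gamma(J)\subset E$. In the second case it is constant by (N1). Thus $y=x\circ t$, where $x$ is continuous and of bounded variation.

By (N2) and the area formula, $\gamma'=0$ almost everywhere on $\gamma^{-1}(E)$. So $y'=0$ almost everywhere on $\{t'=0\}$. For a Borel null set $A$ we have $t'=0$, and hence $y'=0$, almost everywhere on $t^{-1}(A)$. The image of the measure $|y'|\,ds$ under $t$ is therefore absolutely continuous. It dominates the increments of $x$, so $x$ is absolutely continuous.

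For a path of the stated form, the chain rule and a change of variable give $F[\gamma]=\int F((t,x(t)),(1,\dot x(t)))\,dt$. By (N2), $(t,x(t))\notin E$ for almost every $t$. Now (d) gives (3). ∎

## 3. Semicontinuity and Exceptional Sets

We need the standard compactness property of parametric integrals in the following form.

**Proposition 3.** *Let $G_k\uparrow G$ be integrands, and let $\gamma_k$ be paths of constant speed on $[0,1]$ with bounded lengths and endpoints. Then a subsequence converges uniformly, with derivatives converging weakly in $L^2$, to a path $\gamma$ satisfying $G[\gamma]\le\liminf G_k[\gamma_k]$.*

*Proof.* Pass to a subsequence realizing the lower limit. The paths have a common Lipschitz constant, so a further subsequence converges as stated.

Let $f$ be finite, continuous and sublinear in $w$, with $f\le G_j$ for some $j$. Then $f(\gamma_k,\gamma_k')-f(\gamma,\gamma_k')\to0$ uniformly. The functional $w\mapsto\int f(\gamma,w)\,ds$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. Thus $f[\gamma]\le\liminf G_k[\gamma_k]$. Apply monotone convergence, first as $f\uparrow G_j$ and then as $j\to\infty$. ∎

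**Semicontinuity Theorem.** *Under the local growth condition, every set*

$$\{x\in\mathcal A:\Phi(x)\le\alpha,\ \|x\|\le r\}$$

*is compact in $\mathcal C$.*

*Proof.* Take a sequence $x_k$ in the set, and let $\gamma_k=(t_k,y_k)$ be the graphs, parametrized at constant speed on $[0,1]$. Since $l$ is bounded below on bounded sets, (3) bounds $F[\gamma_k]$ above, and (b) then bounds the lengths.

By Propositions 3 and 2, a subsequence converges uniformly to a path $(t,y)$ tracing the graph of some $x\in\mathcal A$. By (3) and the lower semicontinuity of $l$, we have $\Phi(x)\le\alpha$. Finally,

$$|x_k(t_k(s))-x(t_k(s))|\le|y_k(s)-y(s)|+|x(t(s))-x(t_k(s))|\to0$$

uniformly in $s$. Hence $x_k\to x$ in $\mathcal C$. ∎

When $E=\varnothing$, these sets are also weakly compact in $\mathcal A$, by the Semicontinuity Theorem of [1]. The next result shows that negligibility cannot be relaxed.

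**Exceptional Set Theorem.** *Let $E\subset Z$ be closed and not negligible. Then there is a Lagrangian $L\ge|v|-\mathrm{const}$, satisfying the assumptions of Section 1 and the majorization in* (ii) *off $E$, for which some problem with fixed endpoints has a finite infimum that is not attained.*

*Proof.* It suffices to find $L_0\ge|v|-\mathrm{const}$, satisfying the assumptions of Section 1, and endpoints $a,b$ with two properties. The infimum must be finite and unattained. There must also be a minimizing sequence $x_k$ such that

(∗) for each $\delta>0$, the speeds $|\dot x_k(t)|$ are essentially bounded, uniformly in $k$, on the sets where $\operatorname{dist}((t,x_k(t)),E)\ge\delta$.

Indeed, (∗) provides a finite, continuous, nonincreasing $M$ on $(0,\infty)$ such that, with $M(0)=+\infty$, every $x_k$ obeys the constraint $|v|\le M(\operatorname{dist}(z,E))$ almost everywhere. This constraint is closed, and convex in $v$. Adding its indicator to $L_0$ preserves the infimum and the nonattainment, and gives the majorization in (ii).

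*Case 1: some continuous $\xi$ of bounded variation has $(t,\xi(t))\in E$ on a set of positive measure.* Since $\xi$ is differentiable almost everywhere, it agrees with a Lipschitz arc $\bar x$ on a subset $T$ of positive measure.

Choose $A\subset T$ with $|A|<|T|$, such that $|A\cap I|>0$ for every dyadic interval $I$ with $|T\cap I|>0$. A union of sufficiently small pieces, one from each $T\cap I$, will do. Put $D=T\setminus A$, fix a unit vector $e$, and let

$$L_0=(2-1_A(t))\,|v-\dot{\bar x}(t)-1_D(t)e|+|x-\bar x(t)|,\qquad a=\bar x(0),\quad b=\bar x(1).$$

For every arc from $a$ to $b$, the first term integrates to at least $|D|$. Thus arcs other than $\bar x$ cost more than $|D|$, while $\bar x$ costs $2|D|$.

On each dyadic interval $I$ of length $2^{-k}$, put $g_k=1_A\,|D\cap I|/|A\cap I|$, with $0/0=0$. Define $x_k$ by

$$x_k(0)=a,\qquad\dot x_k=\dot{\bar x}+(1_D-g_k)e.$$

Then $x_k$ is Lipschitz, ends at $b$, satisfies $\|x_k-\bar x\|\le2^{-k}$, and costs at most $|D|+2^{-k}$. Off $A$ the speeds are uniformly bounded. On $A$ the graph of $x_k$ is within $2^{-k}$ of $E$. This gives (∗).

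*Case 2: there is no such $\xi$.* We first produce a path $\gamma=(t,y)$ on an interval $J$, and a compact set $K\subset J$ containing the ends of $J$, such that

- $t$ is nondecreasing and $y$ is injective;
- $\gamma(K)\subset E$, the set $t(K)$ is null, and $y(K)$ has positive length;
- on each component of $J\setminus K$, $\gamma$ is affine with $t'>0$.

If (N1) fails, take a simple rectifiable arc in a section of $E$, and let $K=J$.

If (N2) fails, parametrize the offending graph by arclength. Then $t$ is strictly increasing, $K_0=\gamma^{-1}(E)$ has positive measure, and $t(K_0)$ is null. Hence $|y'|=1$ almost everywhere on $K_0$. Almost every $s\in K_0$ therefore satisfies

$$e\cdot(y(s')-y(s))\ge(s'-s)/2\qquad(s\le s'\le s+1/j)$$

for some integer $j$ and some $e$ in a fixed countable dense set of unit vectors. A single pair $(e,j)$ serves on a compact set $K\subset K_0$ of positive measure and diameter less than $1/j$. Let $J$ be the convex hull of $K$, and interpolate $\gamma$ affinely across the gaps. Then $e\cdot y$ increases at rate at least $1/2$, and the listed properties follow.

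Prolong $\gamma$ by segments with $y$ constant, so that it runs from time $0$ to time $1$, and rescale its parameter interval to $[0,1]$. Let $\Gamma$ be its image. Let $Y$ be the image of $y$, a simple arc with ends $a,b$ and length $\lambda$. Put

$$L_0=|v|+\operatorname{dist}(z,\Gamma)\quad\text{if }x\in Y,\qquad L_0=+\infty\quad\text{otherwise}.$$

An arc $x$ of finite cost from $a$ to $b$ covers $Y$, so it costs at least $\lambda$. Equality would put its graph in $\Gamma$. Then $x$ would map the null set $t(K)$ onto a set containing $y(K)\setminus\{a,b\}$, which absolute continuity forbids.

For $k\ge2$, let $x_k$ be the Lipschitz arc with graph

$$\gamma_k(s)=\big((1-1/k)\,t(s)+s/k,\ y(s)\big).$$

It costs at most $\lambda+1/k$. If $k>2/\delta$ and $\operatorname{dist}(\gamma_k(s),E)\ge\delta$, then $\operatorname{dist}(\gamma(s),E)\ge\delta/2$. So $s$ belongs to one of the added segments or to one of finitely many gaps of $K$, depending only on $\delta$. There the speed of $x_k$ is at most $2|y'|/t'$. This proves (∗). ∎

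*Remark.* The slender set $[0,1]\times\{0\}$ is not negligible, so the classical theorems on slender sets do not extend to measurable data. Our method does recover such sets under seminormality. Suppose that, at each $z\in E$, $L(z,\cdot)$ is the supremum of the affine functions of $v$ that minorize $L(z',\cdot)$ for all $z'$ near $z$. Then (N2) is needed only for the parts of $E$ lying over null sets of times.

To see this, adjoin these affine minorants, with their neighborhoods, to those in (2). Countably many suffice by Lindelöf's theorem, and (d) becomes an equality for all $x$. In Proposition 2, (N2) is then used only over $t(\{t'=0\})$, which is null. No later argument uses (N2). The weakened conditions hold for slender sets, that is, sets whose part over any null set of times has null projections on the coordinate axes.

## 4. Subsolutions of the Hamilton–Jacobi Equation

By a *subsolution* we mean a finite sum $\varphi=\sum k_i(t)f_i(t,x)$, with $k_i$ absolutely continuous and $f_i$ of class $C^1$, such that

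$$\varphi_t(t,x)+H(t,x,\nabla_x\varphi(t,x))\le0\tag{4}$$

for all $x$ and all $t$ outside a null set. It is *regular* if it is a $C^\infty$ function plus an absolutely continuous function of $t$ alone. By the chain rule, every absolutely continuous arc satisfies

$$\varphi(t_1,x(t_1))-\varphi(t_0,x(t_0))\le\int_{t_0}^{t_1}L(t,x,\dot x)\,dt.\tag{5}$$

We call $L$ *confining* if, for all $r$ and $\alpha$, there is a uniform bound on the arcs, defined on subintervals of $[0,1]$, that have endpoints in $Z_r$ and satisfy $\int L\le\alpha$. The aim of this section is to construct subsolutions for such $L$.

An integrand $G$ is *tight* if, for all $r$ and $\alpha$, the paths with ends in $Z_r$ and $G[\gamma]\le\alpha$ have bounded lengths. If $L$ is confining, then $F$ is tight, by Proposition 2 and (b). We shall use the following consequence of $G\ge F_0$: if, in a class of paths with bounded ends, an upper bound on cost implies a bound on length, then the cost is bounded below on that class.

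A *family* will mean the set of all paths that begin in a given compact set, end in a given compact set, and meet a given closed set.

**Proposition 4.** *Let $G_k\uparrow G$ be integrands that all agree with $G$ outside one set $Z_r$, and let $G$ be tight. Then $G_k$ is tight for all large $k$, and $\inf_{\mathcal P}G_k\to\inf_{\mathcal P}G$ for every family $\mathcal P$.*

*Proof.* Let $\Lambda_0$ bound the lengths of the paths with ends in $Z_r$ and $G[\gamma]\le1$. Put

$$R=r+\Lambda_0+1,\qquad\Lambda=1+\frac{1+C(R)\Lambda_0}{c(R)},\qquad M=\Lambda\,C(r+\Lambda).$$

A path of length at most $\Lambda$ starting in $Z_r$ has $F_0$-cost at least $-M$.

Call a path a *block* if, when parametrized by arclength on $[0,S]$, it has both ends in $Z_r$, has $S\ge\Lambda$, and stays outside $Z_r$ for $\Lambda\le s<S$. Cut a block at the last $s\le\Lambda$ with $\gamma(s)\in Z_r$. The first part has $G_k$-cost at least $-M$. The second has ends in $Z_r$, and $G_k=G$ along its interior. Since $G$ is tight, it follows that

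(∗∗) for each $\alpha$, the blocks with $G_k[\gamma]\le\alpha$ have lengths bounded independently of $k$.

We claim that, for large $k$, every block has $G_k$-cost greater than $1$. Otherwise there are blocks $\gamma_k=(t_k,y_k)$ with $G_k[\gamma_k]\le1$ for infinitely many $k$. By (∗∗) and Proposition 3, a subsequence converges to a path $\gamma=(t,y)$ with ends in $Z_r$ and $G[\gamma]\le1$. Then $\operatorname{len}\gamma\le\Lambda_0$, so $\gamma_k$ eventually lies in $Z_R$. Consequently

$$1\ge F_0[\gamma_k]\ge c(R)\operatorname{len}\gamma_k-\int C(|y_k|)\,t_k'\,ds.$$

The last integral tends to $\int C(|y|)\,t'\,ds\le C(R)\Lambda_0$. Hence $\limsup\operatorname{len}\gamma_k\le\Lambda-1$, a contradiction.

Fix $k$ as in the claim. A path with ends in $Z_r$ splits into consecutive blocks and a remainder of length less than $\Lambda$. If its $G_k$-cost is at most $\alpha$, there are at most $\alpha+M$ blocks, each costing at most $\alpha+M$. By (∗∗), its length is bounded in terms of $\alpha$.

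Now consider a path with ends in a larger set $Z_{r'}$. If it avoids $Z_r$, its $G_k$-cost equals its $G$-cost. Otherwise, cut it at its first and last visits to $Z_r$. On the two outer parts $G_k$ and $G$ give the same cost, and the middle part has just been treated. So for each part a bound on cost implies a bound on length, and its cost is bounded below. A bound on the total cost therefore bounds the cost, and hence the length, of every part. Thus $G_k$ is tight.

Finally, suppose $\gamma_k\in\mathcal P$ and $G_k[\gamma_k]\le\lambda$ for all $k$. Tightness of one $G_{k_0}$ bounds the lengths for $k\ge k_0$. Proposition 3 then gives $\gamma\in\mathcal P$ with $G[\gamma]\le\lambda$. This proves the convergence of the infima. ∎

Let $\mathcal P_m$ be the family of paths with both ends in $Z_m$.

**Proposition 5.** *Suppose $L$ is confining, $\mathcal P$ is a family, and $\lambda<\inf_{\mathcal P}F$. Then there are a finite continuous integrand $G$ and numbers $D_m,R_m$ such that $G<F$ for $w\ne0$ and*

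1. *$G[\gamma]\ge\lambda$ on $\mathcal P$;*
2. *$G[\gamma]\ge-D_m$ on $\mathcal P_m$, for $m=1,2,\dots$;*
3. *$G[\gamma]\ge m$ for the paths in $\mathcal P_m$ that contain a point with $|x|\ge R_m$.*

*Proof.* Let $\chi_1,\chi_2,\dots$ be a smooth, locally finite partition of unity on $R^{1+n}$ with compact supports. We choose integers $k_j$ successively, so that each of the integrands

$$G^m=\sum_{j\le m}\chi_jF_{k_j}+\Big(1-\sum_{j\le m}\chi_j\Big)F$$

is tight. Here $0\cdot\infty=0$, and $G^0=F$.

Given the tight integrand $G^{m-1}$, choose $D_m$ and $R_m$ so that its infima over the families in 2 and 3 are strictly greater than $-D_m$ and $m$. Counting $\inf_{\mathcal P}>\lambda$, we have now imposed finitely many strict inequalities on infima over families, and by induction $G^{m-1}$ satisfies them all.

As $k_m\to\infty$, $G^m$ increases to $G^{m-1}$, and the two agree off the support of $\chi_m$. By Proposition 4, a large $k_m$ makes $G^m$ tight and preserves all these inequalities.

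Put $G=\sum_j\chi_jF_{k_j}$. It is finite and continuous, and less than $F$ for $w\ne0$ by (a). Along any one path, $G=G^m$ for all large $m$. This gives 1–3. ∎

For such a $G$, let $d(z,z')$ be the infimum of $G[\gamma]$ over the paths from $z$ to $z'$. It is finite, satisfies the triangle inequality, and vanishes on the diagonal. A function $u:Z\to R$ is *dominated* if $u(z')-u(z)\le d(z,z')$ for all $z,z'$.

**Proposition 6.** *If $u$ is dominated and $\eta>0$, there is a $C^\infty$ function $\tilde u$ with $|\tilde u-u|\le\eta$ on $Z$ such that $\tilde u(t,x)-\int_0^t\mu$ is a subsolution.*

*Proof.* Comparison along segments shows that $u$ is locally Lipschitz. Take a smooth probability density $\rho$ with compact support in the interior of $Z$. For $0<h<1$ put

$$u_h(z)=\int u((1-h)z+h\zeta)\,\rho(\zeta)\,d\zeta\qquad(z\in Z).$$

Written as a convolution, $u_h$ extends smoothly to $R^{1+n}$. It tends to $u$ locally uniformly on $Z$ as $h\to0$. Domination along segments gives

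$$\nabla u_h(z)\cdot w\le(1-h)\int G((1-h)z+h\zeta,\,w)\,\rho(\zeta)\,d\zeta,$$

first in the interior of $Z$ and then everywhere on $Z$ by continuity. The right side tends to $G(z,w)$ locally uniformly.

The function $F-G$ is lower semicontinuous, and positive for $|w|=1$. So there is $\delta_j>0$ with $F-G\ge\delta_j|w|$ on $Z\cap\operatorname{supp}\chi_j$. Choose $h_j$ so that, on this set,

$$|u_{h_j}-u|\le\eta,\qquad\nabla u_{h_j}\cdot w\le G+\tfrac12\delta_j|w|,\qquad|u_{h_j}-u|\,|\nabla\chi_j|\le2^{-j-1}\delta_j.$$

Let $\tilde u=\sum\chi_ju_{h_j}$. Since $\sum\nabla\chi_j=0$,

$$\nabla\tilde u\cdot w=\sum\chi_j\nabla u_{h_j}\cdot w+\sum(u_{h_j}-u)\nabla\chi_j\cdot w\le F(z,w).$$

Taking $w=(1,v)$ and using (d), we get $\tilde u_t+\nabla_x\tilde u\cdot v-L\le\mu$ for $t\notin N$. The supremum over $v$ yields (4). ∎

**Duality Theorem.** *Suppose $H$ satisfies the local growth condition and $L$ is confining. Let $S\subset Z$ be closed and $a,b\in R^n$. Then the infimum of $\int_0^1L\,dt$ over the arcs from $a$ to $b$ whose graphs meet $S$ equals*

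$$\sup\{\psi(1,b)-\varphi(0,a):\varphi,\psi\text{ subsolutions},\ \varphi\ge\psi\text{ on }S\}.$$

*The supremum is unchanged if only regular subsolutions are used.*

*Proof.* If $(t,x(t))\in S$, apply (5) to $\varphi$ on $[0,t]$ and to $\psi$ on $[t,1]$. This shows that the supremum does not exceed the infimum.

Let $\lambda$ be less than the infimum, and put $\bar\lambda=\lambda+\int_0^1\mu$. Let $\mathcal P$ be the family of paths from $z_0=(0,a)$ to $z_1=(1,b)$ that meet $S$. By Proposition 2, $\inf_{\mathcal P}F>\bar\lambda$. Take $G$ from Proposition 5 for $\mathcal P$ and $\bar\lambda$. The functions

$$u(z)=d(z_0,z),\qquad u^*(z)=\bar\lambda-d(z,z_1)$$

are dominated. Moreover $u\ge u^*$ on $S$, and $u^*(z_1)-u(z_0)=\bar\lambda$. By Proposition 6,

$$\varphi=\tilde u+\eta-\int_0^t\mu,\qquad\psi=\tilde u^*-\eta-\int_0^t\mu$$

are regular subsolutions. They satisfy $\varphi\ge\psi$ on $S$ and $\psi(1,b)-\varphi(0,a)\ge\lambda-4\eta$. As $\eta$ and $\lambda$ were arbitrary, the theorem follows. ∎

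## 5. Existence of Solutions

Define

$$\Delta(a,b)=\sup\{\varphi(1,b)-\varphi(0,a):\varphi\text{ a subsolution}\}.$$

We say that $H$ and $l$ satisfy the *joint growth condition* if

(J1) there are subsolutions $\varphi,\psi$ with $\varphi(t,x)-\psi(t,x)\to+\infty$ as $|x|\to\infty$, uniformly in $t$;

(J2) $l(a,b)+\Delta(a,b)\to+\infty$ as $|a|+|b|\to\infty$.

**Existence Theorem 1.** *Assume the local growth condition. If the joint growth condition holds, then every level set $\{x\in\mathcal A:\Phi(x)\le\alpha\}$ is compact in $\mathcal C$, and $\Phi$ attains its infimum. Under the basic growth condition the level sets are also weakly compact in $\mathcal A$.*

*More precisely, the joint growth condition holds if and only if $L$ is confining and the level sets are compact in $\mathcal C$. It then holds with regular subsolutions.*

*Confinement can be omitted from this equivalence if $l$ is bounded above on bounded sets and, for each $r$, $L(t,x,0)$ is majorized on $Z_r$ by a summable function of $t$.*

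*Proof.* Assume (J1) and (J2). For an arc on $[t_0,t_1]$ and any $t$ in this interval, (5) gives

$$(\varphi-\psi)(t,x(t))\le\int_{t_0}^{t_1}L\,dt+\varphi(t_0,x(t_0))-\psi(t_1,x(t_1)).$$

So $L$ is confining. Also $\Phi(x)\ge(l+\Delta)(x(0),x(1))$, so the endpoints are bounded on each level set. As $l$ is bounded below on bounded sets, $\int L$ is bounded above on the level set. Confinement now shows that the level set is bounded in $\mathcal C$. The Semicontinuity Theorem, and its counterpart in [1], give the compactness assertions.

Conversely, let $L$ be confining and the level sets compact. Apply the Duality Theorem with $S=\{(1,b)\}$. Together with (5), it shows that $\Delta(a,b)$ is the infimum of $\int L$ over the arcs from $a$ to $b$, even if only regular subsolutions are used. Hence every pair with $l(a,b)+\Delta(a,b)\le\alpha$ is the pair of endpoints of an arc with $\Phi\le\alpha+1$. This proves (J2).

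For (J1), take any $G$ supplied by Proposition 5. We may assume that $D_m$ is nonnegative and nondecreasing. Let $m(z)$ be the least positive integer $m$ with $z\in Z_m$, and put $A(z)=D_{m(z)}+m(z)$. Then

$$A(z_0)+d(z_0,z_1)+A(z_1)\ge\max\{m(z_0),m(z_1)\}.\tag{6}$$

It follows that the functions

$$u(z)=\inf_{z_0}\{A(z_0)+d(z_0,z)\},\qquad u^*(z)=-\inf_{z_1}\{d(z,z_1)+A(z_1)\}$$

are finite. They are dominated, by the triangle inequality.

Suppose $|x|\ge R_m$. We claim that

$$A(z_0)+d(z_0,z)+d(z,z_1)+A(z_1)\ge m$$

for all $z_0,z_1$. If both points lie in $Z_m$, this is property 3 of Proposition 5. Otherwise it follows from the triangle inequality and (6). Thus $u(z)-u^*(z)\ge m$, and Proposition 6 turns $u$ and $u^*$ into regular subsolutions satisfying (J1).

For the last assertion, prolong an arc on $[t_0,t_1]$ with ends in $Z_r$ by constants to $[0,1]$. Its value of $\Phi$ exceeds $\int_{t_0}^{t_1}L$ by at most a constant depending on $r$. Boundedness of the level sets therefore implies confinement. ∎

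To recover Existence Theorem 2 of [1], note that (1) implies

$$H(t,x,p)\le\theta_1(t,|p|)+|x|(\sigma(t)+2\rho(t)|p|),$$

with $\theta_1$ summable in $t$ and nondecreasing in $|p|$ [1, Proposition 7]. Let $k$ solve $\dot k=-\sigma-2\rho k$ with $k(1)>\eta$. Then

$$k(t)\sqrt{1+|x|^2}-\int_0^t\theta_1(s,k(0))\,ds$$

is a subsolution. Two different values of $k(1)$ give (J1), and either one gives (J2). In fact $l_0$ need not be superlinear: it is enough that $\liminf l_0(a)/|a|>k(0)$ for one such $k$.

*Example.* Let $l$ be the indicator of the condition $a=b$, and let

$$L=\tfrac12|v-f(t,x)|^2-V(t,x),\qquad f(t,x)\cdot x\le-|x|^4,\qquad V(t,x)\le\kappa|x|^6.$$

Here $f$ and $V$ are measurable in $t$, continuous in $x$, and bounded on bounded sets. For $\varphi=k(t)|x|^4/4-\beta t$ with $k>0$, the left side of (4) is at most

$$\dot k\,|x|^4/4+(k^2/2-k+\kappa)|x|^6-\beta.$$

Suppose $\kappa<1/2$. For small $\varepsilon>0$ and large $\beta$, the choices $k=1+\varepsilon(1+t)$ and $k=1$ give subsolutions. Together they satisfy (J1), and the first gives (J2). So a solution exists.

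Neither endpoint is bounded here. If $V=\kappa|x|^6$ with $\kappa>0$, then $H(t,\cdot,0)$ has no finite concave majorant, so neither Existence Theorem 2 nor Existence Theorem 3 of [1] applies. The constant $1/2$ is sharp. For $f=-|x|^2x$ and $V=|x|^6/2-e^{-|x|}$, the cost of a periodic arc is $\int(\frac12|\dot x|^2+e^{-|x|})\,dt$, which has no minimum.

With state constraints, the level sets can be compact although $L$ is not confining. Take $n=1$, let $L=v^2-x^4$ on the set $\{x=0\}\cup\{x\ge1\}$ and $+\infty$ elsewhere, and fix both endpoints at $0$. Such cases are covered by using subsolutions on bounded sets.

A *subsolution on $Z_r$* is required to satisfy (4) only for $|x|\le r$. For $|a|,|b|\le r$, let $\Delta_r(a,b)$ be the supremum of $\psi(1,b)-\varphi(0,a)$ over all subsolutions $\varphi,\psi$ on $Z_r$ with $\varphi\ge\psi$ where $|x|=r$. Put

$$\omega(r)=\inf_{|a|,|b|\le r}\{l(a,b)+\Delta_r(a,b)\}.$$

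**Existence Theorem 2.** *Assume the local growth condition. All the level sets of $\Phi$ are compact in $\mathcal C$ if and only if*

$$\lim_{r\to\infty}\omega(r)=+\infty.$$

*In that case $\Phi$ attains its infimum. Under the basic growth condition, the same criterion is necessary and sufficient for weak compactness of the level sets in $\mathcal A$.*

*Proof.* Add the indicator of $Z_r$ to $L$. The new Lagrangian is confining and satisfies the local growth condition. Its subsolutions are the subsolutions on $Z_r$. The Duality Theorem with $S=\{(t,x):|x|=r\}$ therefore gives

$$\omega(r)=\inf\{\Phi(x):\|x\|=r\}.\tag{7}$$

So $\omega(r)\to+\infty$ exactly when all level sets are bounded in $\mathcal C$. Boundedness is necessary for compactness in either topology. It is sufficient by the Semicontinuity Theorem and, for the weak topology, by its counterpart in [1]. ∎

The same function decides whether existence is stable under perturbation.

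**Corollary.** *Assume the local growth condition, and suppose $\Phi\not\equiv+\infty$. The functional*

$$\Phi_q(x)=\Phi(x)-\int_0^1q(t)\cdot x(t)\,dt$$

*attains its infimum for every summable $q$ of sufficiently small $L^1$ norm if and only if $\liminf_{r\to\infty}\omega(r)/r>0$.*

*Proof.* If the lower limit exceeds $\|q\|_1$, then (7) shows that the level sets of $\Phi_q$ are bounded. The added term is continuous on $\mathcal C$, so they are compact by the Semicontinuity Theorem.

Conversely, the function $q\mapsto-\inf\Phi_q$ is convex and lower semicontinuous on $L^1$. If it is finite on a ball about $0$, Baire's theorem shows that it is bounded above, say by $\beta$, on a smaller ball $\|q\|_1\le\delta$. Taking the supremum over these $q$ gives $\Phi(x)\ge\delta\|x\|-\beta$ for all $x$. By (7), $\omega(r)\ge\delta r-\beta$. ∎
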